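\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Reliability Function of Binary-Input Channels:\\
Reduction to the BSC and Extremes at a Given Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We express the reliability function of every noisy binary-input discrete
memoryless channel, symmetric or not, through that of the binary symmetric
channel (BSC) with the same Bhattacharyya parameter. The two functions
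coincide at all positive rates up to the critical rate of that BSC, and at
higher rates the random coding exponent is exact. We then prove that, among
these channels with a given capacity, the BSC is the unique least reliable
and the erasure channel the unique most reliable at every positive rate below
capacity. This includes the rates at which the reliability function is
unknown. For all large block lengths $n$, and outside a window of
$o(\sqrt n)$ message bits around capacity, the minimum error probabilities
obey the same order below capacity, at the cost of a bounded number of message
bits at low rates, and the opposite order from capacity up to one bit per
channel use.
\end{abstract}

{\em\textbf{Keywords: Reliability function, binary-input channels,
Bhattacharyya parameter, extremal channels, channel dispersion.}}

\section{Introduction}

In \cite{fabregas}, Guill\'en i F\`abregas, Land and Martinez showed that the
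BSC and the binary erasure channel (BEC) give the extreme values of Gallager's
function among the {\em symmetric} binary-input channels of a given capacity.
Alsan \cite{alsan} treated asymmetric channels with the input held uniform.
Kesal \cite{kesal} removed both restrictions for one quantity, the
Bhattacharyya parameter. His bounds can be written as
\begin{align}\label{eq:kesal}
Z(\BEC_C)\le Z(W)\le Z(\BSC_C),
\end{align}
where $W$ is any binary-input channel and the other two channels have the same
capacity $C$ as $W$.

These results compare {\em bounds} on the error probability, and
\cite[Sec.~II-B]{fabregas} asks whether the error probability itself has the
same extremes. The main obstacle is that its exponent, the reliability
function $E(R,W)$, is unknown at low positive rates, even for the BSC.

We answer the question by comparing reliability functions without evaluating
them. Let $W$ be a binary-input channel with finitely many outputs and
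$0<Z(W)<1$. Let $W_Z$ be the BSC with the same Bhattacharyya parameter $Z$, and
let $R_c(Z)$ be the critical rate of $W_Z$. We first prove
\begin{align}\label{eq:reduction}
E(R,W)=\begin{cases}E(R,W_Z), & 0<R\le R_c(Z),\\
E_r(R,W), & R_c(Z)\le R<C,\end{cases}
\end{align}
where $E_r$ is the random coding exponent. For example, the BEC with erasure
probability $1/2$, the Z-channel with crossover probability $1/4$ and the BSC
with crossover probability $(2-\sqrt3)/4$ have the same reliability function
up to about $0.256$ bits per use. We then prove
\begin{align}\label{eq:extremes}
E(R,\BSC_C)\le E(R,W)\le E(R,\BEC_C),\qquad 0<R<C,
\end{align}
with equality at any one rate only if $W$ is the corresponding extreme
channel. Since $E(0^+,W)=-\frac12\log Z(W)$ \cite{sgb}, the bounds
\eqref{eq:kesal} are the zero-rate limit of \eqref{eq:extremes}. Finally, we
compare the error probabilities at each large block length. It was suggested in
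\cite{fabregas} that their order is reversed at some rate, and we show that
such a reversal occurs within $o(1/\sqrt n)$ of capacity.

The closest earlier results are the following. The expurgated lower bound
\cite{gallager} and the upper bound of McEliece and Omura \cite{mceliece}
depend on $W$ only through $Z$, but they do not meet at positive rates. Barg
and McGregor \cite{bargmcg} and Burnashev \cite{burnashev} proved that $E_r$ is
exact on an interval below the critical rate of the BSC. By
\eqref{eq:reduction}, their results, and any other bound for the BSC below its
critical rate, carry over to all binary-input channels. For {\em symmetric}
$W$, the non-strict form of \eqref{eq:extremes} follows from the ``more
capable'' order \cite{sasoglu,geng}, which, as \c{S}a\c{s}o\u{g}lu observed,
lets one code serve on both channels. That argument cannot work in general: a
good code of rate close to $C$ for the BSC has nearly uniform composition, so
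it fails on a channel whose optimal input is not uniform.

Our proof of \eqref{eq:reduction} shows that the union bound is tight for every
sufficiently reliable code, with a threshold that depends on $Z$ alone.
Tightness of the union bound was studied through the distance distribution in
\cite{cohen,bargmcg,barg}. We use Han's inequality \cite{han} instead, followed
by a fixed-composition form of the straight-line argument of Shannon, Gallager
and Berlekamp \cite{sgb}. For \eqref{eq:extremes} we also need the extremes of
Gallager's function with an optimized input. Here the symmetric result extends
only in part: it holds for $-1\le\rho\le1$, which is the range we need, and
fails for large $\rho$.

Section~\ref{sec:not} fixes the notation and lists the coding theorems that we
use. Section~\ref{sec:red} proves \eqref{eq:reduction}. The two halves of
\eqref{eq:extremes} are proved in Sections~\ref{sec:low} and~\ref{sec:up}, and
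Section~\ref{sec:fin} treats finite block lengths.

\section{Notation}\label{sec:not}

A channel $W$ is a pair of distributions $W_b=W(\cdot|b)$, $b\in\{0,1\}$, on a
finite set. Logarithms are natural and $h$ is the binary entropy function. We
assume throughout that
\[
Z=Z(W)\triangleq\sum_y\sqrt{W_0(y)W_1(y)}\in(0,1),
\]
which is the same as $0<C<\log2$. The smallest positive transition probability
is written $e^{-L}$. We say that $W$ {\em is} a BSC or a BEC if it becomes one
when outputs with equal likelihood ratios are merged.

\begin{definition}[Reliability Function]
Let $\eps(n,M,W)$ be the least average error probability of a code with $M$
words of length $n$, repeated words being allowed. For $R>0$,
\[
E(R,W)\triangleq\limsup_{n\to\infty}-\tfrac1n\log\eps(n,\lceil e^{nR}\rceil,W).
\]
\end{definition}

\begin{definition}[Bhattacharyya Exponent]
With $d$ the Hamming distance and $0<z<1$, let
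\[
B(n,M,z)\triangleq\min_{x_1,\dots,x_M\in\{0,1\}^n}\frac1M\sum_{m<m'}z^{d(x_m,x_{m'})},
\qquad
E_B(R,z)\triangleq\limsup_{n\to\infty}-\tfrac1n\log B(n,\lceil e^{nR}\rceil,z).
\]
\end{definition}

Both $\eps$ and $B$ are non-decreasing in $M$, as one sees by taking a random
subcode, and both exponents are finite. Put
\[
R_0(z)\triangleq\log\frac2{1+z},\qquad
R_c(z)\triangleq\log2-h\Big(\frac12-\frac12\sqrt{\frac{1-z}{1+z}}\Big),\qquad
E_c(z)\triangleq R_0(z)-R_c(z).
\]
These are the cutoff rate, the critical rate and the exponent at the critical
rate of the BSC with Bhattacharyya parameter $z$. All three are positive. We
omit the argument when it is $Z$. The union bound and a uniformly random code
give
\begin{align}\label{eq:union}
\eps(n,M,W)\le B(n,M,Z)\le Me^{-nR_0}.
\end{align}

\begin{definition}[Gallager's Function]
For an input distribution $p=(p_0,p_1)$ and $\rho>-1$, let
\[
F(\rho,p,W)\triangleq\sum_y\Big(\sum_bp_bW_b(y)^{1/(1+\rho)}\Big)^{1+\rho}.
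\]
Let $F(\rho,W)$ be its minimum over $p$ if $\rho\ge0$, and its maximum if
$\rho<0$. By continuity, $F(-1,W)=\sum_y\max_bW_b(y)$. The maximum of
$-\log F(\rho,W)-\rho R$ over $0\le\rho\le1$ is $E_r(R,W)$, and its maximum over
$-1\le\rho\le0$ is $E_{sc}(R,W)$.
\end{definition}

The uniform input is optimal for the BSC and the BEC. For every $W$ we have
$F(1,W)=(1+Z)/2$, and so $E_r(R,W)\ge R_0-R$.

The capacity-achieving input $P$ is unique and has full support. Its output
distribution $Q$ satisfies $D(W_b\|Q)=C$ for both $b$. The {\em dispersion}
$V(W)$ is the variance of $\imath=\log(W_X(Y)/Q(Y))$ when $X\sim P$.

We use the following known results.

\begin{fact}[\cite{gallager}, {\cite[Ch.~10]{ck}}]\label{f:rc}
We have $\eps(n,M,W)\le\exp(-nE_r(\frac1n\log M,W))$. The function $E_r$ is
positive for $R<C$, and
\[
E_r(R,W)=\max_P\min_{\widetilde W}\big\{D(\widetilde W\|W|P)+\max(I(P,\widetilde W)-R,0)\big\}.
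\]
For the BSC, $E(R_c,W_Z)=E_c$.
\end{fact}

\begin{fact}[\cite{arimoto73,dueck}, see also \cite{joudeh}]\label{f:sc}
If $\frac1n\log M_n\to R>C$, then
$-\frac1n\log(1-\eps(n,M_n,W))\to E_{sc}(R,W)>0$.
\end{fact}

\begin{fact}[\cite{ppv,altug,ctt}]\label{f:md}
Suppose $V=V(W)>0$, $\log M_n=nC+t_n\sqrt n$ and $t_n=o(\sqrt n)$. Write
$\eps_n=\eps(n,M_n,W)$. If $t_n\to t\in\mathbb R$, then
$\eps_n\to\Phi(t/\sqrt V)$, where $\Phi$ is the standard normal distribution
function. If $t_n\to-\infty$, then $-\log\eps_n\sim t_n^2/(2V)$. If
$t_n\to+\infty$, then $-\log(1-\eps_n)\sim t_n^2/(2V)$.
\end{fact}

\section{Reduction to the Binary Symmetric Channel}\label{sec:red}

We begin with a single-letter inequality. It gives one threshold for all
channels with the same $Z$ and for all input distributions.

\begin{lemma}\label{lem:single}
Let $p$ be an input distribution, and let $(X,X',Y)$ have the law
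$\mu(b,b',y)\propto p_bp_{b'}\sqrt{W_b(y)W_{b'}(y)}$. Then
\[
D_p\triangleq-\EE\log W_X(Y)-H(Y|X)\le E_c.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
If $p_0p_1=0$, then $D_p=0$. Otherwise, relabel the inputs so that
$\theta=\log(p_0/p_1)\ge0$, and put
\[
c=\cosh\theta,\qquad w=\frac Z{c+Z},\qquad m=\frac{\sinh\theta}{c+Z}.
\]
The pairs $00$, $11$, $01$, $10$ have probabilities $(1-w+m)/2$, $(1-w-m)/2$,
$w/2$, $w/2$, which are proportional to $e^\theta$, $e^{-\theta}$, $Z$, $Z$.
Since $\mu$ is symmetric in $b$ and $b'$,
$-H(Y|X,X')=\EE\log W_X(Y)-w\log Z$. Given $Y$, the bits $X$ and $X'$ are
independent with a common law $(\nu,1-\nu)$. Therefore
\[
D_p=-w\log Z-I(X';Y|X)=-w\log Z-H(X'|X)+\EE h(\nu).
\]
Let $G(u)=h((1-\sqrt{1-2u})/2)$ and $T(s)=\artanh(s)/s$. The function $T$ is
increasing and $G'(u)=T(\sqrt{1-2u})$, so $G$ is concave. As
$h(\nu)=G(2\nu(1-\nu))$ and $\EE[2\nu(1-\nu)]=w$, Jensen's inequality gives
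\[
D_p\le f(\theta)\triangleq-w\log Z-H(X,X')+H(X)+G(w).
\]
Direct substitution gives $f(0)=G(Z/(1+Z))-\log(1+Z)=E_c$. It remains to show
that $f$ decreases.

Regard $f$ as a function of $(w,m)$. The partial derivative of $-H(X,X')$ in
$w$ is $\log Z$, so that of $f$ is $T(s)$ with $s=\sqrt{1-2w}$. The partial
derivative of $f$ in $m$ is
\[
\theta-\artanh m=\frac12\log\frac{1+Ze^\theta}{1+Ze^{-\theta}}=\artanh r,
\qquad r=\frac{Z\sinh\theta}{1+Zc}.
\]
Since $m'(\theta)=(1+Zc)/(c+Z)^2$ and $w'(\theta)=-Z\sinh\theta/(c+Z)^2$,
\[
f'(\theta)=\frac{Z\sinh\theta}{(c+Z)^2}\,\big(T(r)-T(s)\big).
\]
This is negative for $\theta>0$, because
\[
s^2-r^2=\frac{1+2Zc+Z^2}{(1+Zc)^2}-\frac{2Z}{c+Z}
=\frac{(1-Z^2)(c-Z+2Zc^2)}{(1+Zc)^2(c+Z)}>0.\qedhere
\]
\end{proof}

Now consider a code $x_1,\dots,x_M$ with $M\ge2$. Let $\hat m(y)$ be the
maximum likelihood decision, with ties resolved in favor of the smallest
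index. Let $\bar\eps$ and $\eps_{\max}$ be its average and maximal error
probabilities. The union bound on $\bar\eps$ is
\[
U\triangleq\frac1M\sum_{m<m'}\sum_y\min\{W^n(y|x_m),W^n(y|x_{m'})\}.
\]

\begin{lemma}\label{lem:tight}
If $\gamma>0$ and $\eps_{\max}\le e^{-n(E_c+\gamma)}$, then
$U\le(3L/\gamma)^2\,\bar\eps$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Let $a_m(y)=\sqrt{W^n(y|x_m)}$ and
$S=\sum_y\big(\sum_{m\ne\hat m(y)}a_m(y)\big)^2$. For a fixed $y$, sort the
$a_m$ as $a_{(1)}\ge a_{(2)}\ge\cdots$. Then
\[
\sum_{m<m'}\min\{a_m^2,a_{m'}^2\}=\sum_{j\ge2}(j-1)a_{(j)}^2
\le\Big(\sum_{j\ge2}a_{(j)}\Big)^2,
\]
so $S\ge MU>0$. Define two random indices and a random output word by
\begin{align}\label{eq:tilt}
\Pr(J=m,J'=m',Y=y)=\frac{a_m(y)a_{m'}(y)}S\,
\mathbf 1\{m\ne\hat m(y),\ m'\ne\hat m(y)\}.
\end{align}
Given $Y$, the indices are independent and identically distributed. Moreover,
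\[
\xi\triangleq\Pr(J=J')=M\bar\eps/S\le\bar\eps/U.
\]
It is therefore enough to prove $\gamma\le3L\sqrt\xi$.

Given $J=m$, the word $Y$ lies in the set $\{\hat m\ne m\}$, whose probability
under $W^n(\cdot|x_m)$ is at most $\eps_{\max}$. The divergence of its law from
$W^n(\cdot|x_m)$ is thus at least $-\log\eps_{\max}$. Let $Y_{\sim i}$ be $Y$
without coordinate $i$. The chain rule gives Han's inequality
$H(Y|J)\ge\sum_iH(Y_i|J,Y_{\sim i})$, and hence
\begin{align}\label{eq:han}
n(E_c+\gamma)\le-\EE\log W^n(Y|x_J)-H(Y|J)
\le\sum_{i=1}^n\Big(-\EE\log W(Y_i|x_{J,i})-H(Y_i|J,Y_{\sim i})\Big).
\end{align}

Fix $i$. For a given $y_{\sim i}$, let
$\alpha_m=\prod_{j\ne i}\sqrt{W(y_j|x_{m,j})}$. In each nonempty class
$\{m:x_{m,i}=b\}$, call the smallest index that maximizes $\alpha_m$ the {\em
leader}. There are at most two leaders, and they do not depend on $y_i$.
Whenever some $a_m(y)$ is positive, $\hat m(y)$ is a leader.

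Let $A$ be the event that neither $J$ nor $J'$ is a leader for $Y_{\sim i}$. By
the Cauchy--Schwarz inequality,
$\Pr(J\text{ is a leader}\,|\,Y)\le\sqrt{2\Pr(J=J'|Y)}$. Averaging over $Y$
gives $\Pr(A^c)\le2\sqrt{2\xi}\le3\sqrt\xi$.

For non-leaders, the indicator in \eqref{eq:tilt} can be dropped. Given $A$ and
$Y_{\sim i}$, the law of $(J,J',Y_i)$ is therefore proportional to
\[
\alpha_m\alpha_{m'}\sqrt{W(y_i|x_{m,i})W(y_i|x_{m',i})}
\]
on all pairs of non-leaders. Under this law, $Y_i$ depends on $J$ only through
$x_{J,i}$. Also, $(x_{J,i},x_{J',i},Y_i)$ has the law in
Lemma~\ref{lem:single}, with $p_b$ proportional to the sum of $\alpha_m$ over
the non-leaders of class $b$.

Conditioning the entropy also on $\mathbf 1_A$ can only increase the $i$th term
of \eqref{eq:han}. After this conditioning, the term is at most $E_c$ on $A$,
by Lemma~\ref{lem:single}, and at most $L$ on $A^c$. Each term is thus at most
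$E_c+3L\sqrt\xi$, which proves the claim.
\end{proof}

On an asymmetric channel, a pairwise error probability may be exponentially
smaller than $Z^d$. We avoid this by keeping only words of nearly equal weight.

\begin{corollary}\label{cor:transfer}
Let $\gamma>0$, let $k\ge1$ and $M\ge2$ be integers, and suppose that
$\eps\triangleq\eps(n,2kM,W)\le\frac14e^{-n(E_c+\gamma)}$. Then, for
$0<z\le Z$,
\[
B(n,M,z)\le2\,(3L/\gamma)^2\,e^{L(n/k+\sqrt n)/2}\,(z/Z)^{nE_c/L}\,\eps.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
In an optimal code, $kM$ words have conditional error probability at most
$2\eps$. Among them are $M$ words whose weights lie in an interval of length
$n/k$. Deleting words can only enlarge the remaining decision regions, so this
subcode has $\eps_{\max}\le2\eps$. By Lemma~\ref{lem:tight}, its union bound
satisfies $U\le2(3L/\gamma)^2\eps$.

Take two of its words $x,x'$ at distance $d$, and let
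$\omega=\sum_y\min\{W^n(y|x),W^n(y|x')\}$. Since $W_0$ and $W_1$ share an
output, $\omega\ge e^{-Ld}$. Also, $\omega$ is at most the sum of the two
conditional error probabilities, so $\omega\le4\eps$. Hence $d\ge nE_c/L$.

Next, $\omega=Z^d\,\EE e^{-|\Lambda|/2}$, where
$\Lambda=\log(W^n(Y|x)/W^n(Y|x'))$ and $Y$ has the product law proportional to
$\sqrt{W^n(y|x)W^n(y|x')}$. The variable $\Lambda$ is a signed sum of $d$
independent copies of a variable bounded by $L$ in absolute value. The numbers
of plus and minus signs differ by the difference of the two weights. Thus
$\EE|\Lambda|\le|\EE\Lambda|+\sqrt{\Var\Lambda}\le L(n/k+\sqrt n)$, and Jensen's
inequality gives
\[
z^d\le(z/Z)^{nE_c/L}Z^d\le(z/Z)^{nE_c/L}e^{L(n/k+\sqrt n)/2}\,\omega.
\]
Summing over all pairs and dividing by $M$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:red}
For $0<R\le R_c$,
\[
E(R,W)=E_B(R,Z)=E(R,W_Z).
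\]
For $R_c\le R<C$, we have $E(R,W)=E_r(R,W)$. Moreover, if
$\frac1n\log M_n\to R\in(R_c,C)$, then
$-\frac1n\log\eps(n,M_n,W)\to E_r(R,W)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
{\em Rates up to $R_c$.} Suppose $E(R,W)>E_c+\gamma$ with $\gamma>0$. Along
lengths that attain $E(R,W)$, apply Corollary~\ref{cor:transfer} with $k=n$ and
$M=\lfloor e^{nR}/(2n)\rfloor$. Deleting $j=O(\log n)$ coordinates restores the
rate to at least $R$, and multiplies the sum that defines $B$ by at most
$z^{-j}$. We conclude that
\begin{align}\label{eq:gain}
E(R,W)>E_c\quad\Longrightarrow\quad
E_B(R,z)\ge E(R,W)+\frac{E_c}L\log\frac Zz\quad\text{for }0<z\le Z.
\end{align}
By \eqref{eq:union}, $E(R,W)\ge E_B(R,Z)\ge R_0-R$. If $R<R_c$, the last
quantity exceeds $E_c$, and \eqref{eq:gain} gives $E(R,W)=E_B(R,Z)$. At
$R=R_c$, Fact~\ref{f:rc} gives $E_B(R_c,Z)\le E(R_c,W_Z)=E_c$. Then
\eqref{eq:gain} rules out $E(R_c,W)>E_c$, and so
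\[
E(R_c,W)=E_B(R_c,Z)=E_r(R_c,W)=E_c.
\]
All of this also applies to $W_Z$, which proves the first assertion.

{\em Rates above $R_c$.} Achievability is Fact~\ref{f:rc}. For the converse,
take codes of lengths $n\to\infty$ whose rates tend to $R>R_c$ and whose error
exponents tend to $E'$. We may keep the better half of each code, and then any
fraction $e^{-o(n)}$ of that half. This preserves the limiting rate and at most
doubles the error probability. Passing to a subsequence, we may thus assume
that each code has constant composition and that the compositions tend to some
$P$.

Let $\widetilde W$ attain the inner minimum in Fact~\ref{f:rc} for this $P$,
with $\widetilde W_b\ll W_b$ for both $b$. Put $D=D(\widetilde W\|W|P)$,
$I=I(P,\widetilde W)$ and $I^+=\max(I,R)$. Then $D+I^+-R\le E_r(R,W)$. Fix
\[
0<\lambda<\lambda_0\triangleq\frac{R-R_c}{I^+-R_c}\le1.
\]
On a random set of $n_1=\lfloor\lambda n\rfloor$ coordinates, the weight of each
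word has the same mean and has variance at most $n$. By Chebyshev's inequality,
some such set keeps half of the weights within $n^{2/3}$ of that mean. Keep the
words with the most frequent of these weights. We obtain $e^{nR+o(n)}$ words
with a common composition on the chosen coordinates, and this composition tends
to $P$.

Choose joint types with this input composition that tend to
$P\times\widetilde W$ and vanish where $W$ does. Let $T_m$ be the set of outputs
on the chosen coordinates that have this joint type with word $m$. The sets
$T_m$ have equal sizes, and each is a fraction $e^{-n_1I+o(n)}$ of one output
type class. Given message $m$, the set $T_m$ has probability $e^{-n_1D+o(n)}$,
and each of its points has the same probability, which does not depend on $m$.

Call $\{m:u\in T_m\}$ the list of $u$. At least half of the pairs $(m,u)$ with
$u\in T_m$ have a list of at least half the average size over the type class.
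Such a list has at least $e^{n(R-\lambda I)+o(n)}$ members. Since
$\lambda<\lambda_0$, this exceeds $\lceil e^{(n-n_1)R_c}\rceil$ for large $n$.
Given that $u$ is received and lies in the set $T_m$ of the transmitted message,
that message is uniform on the list of $u$. The remaining $n-n_1$ coordinates
then form a code of rate at least $R_c$. As $E(R_c,W)=E_c$, every decoder errs
with conditional probability at least $e^{-(n-n_1)E_c-o(n)}$. Hence
$E'\le\lambda D+(1-\lambda)E_c$. Letting $\lambda\to\lambda_0$ gives
\[
E'\le\lambda_0D+(1-\lambda_0)E_c
=\lambda_0(D+I^+-R)+(1-\lambda_0)(R_0-R)\le E_r(R,W).\qedhere
\]
\end{proof}

\begin{remark}
Formula \eqref{eq:reduction} also holds for arbitrary output alphabets, for
instance for the binary-input Gaussian channel. The lower bounds need no
change. For the converse, round the posterior under the uniform input at random
to a neighboring multiple of $1/N$, preserving its conditional mean. This
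defines a finite channel $W^{(N)}$ of which $W$ is a degraded version. By
uniform continuity, $Z(W^{(N)})\to Z$ from below and
$E_r(R,W^{(N)})\to E_r(R,W)$. Now apply Theorem~\ref{thm:red} to $W^{(N)}$,
noting that $R_c(z)$ is continuous and decreasing and that
$|E_B(R,z)-E_B(R,z')|\le|\log(z/z')|$.
\end{remark}

\section{Lower Bound on the Reliability}\label{sec:low}

We now compare channels of equal capacity. Negative values of $\rho$ and the
dispersion are included for use in Section~\ref{sec:fin}.

\begin{lemma}\label{lem:bsc}
If $W$ is not a BSC, then $F(\rho,W)<F(\rho,\BSC_C)$ for all
$\rho\in[-1,1]\setminus\{0\}$, and $V(W)<V(\BSC_C)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bsc}]
Let $\rho>-1$ and $\alpha=1/(1+\rho)$. Define $g$ on $[0,\log2]$ by
$g(h(u))=(u^\alpha+(1-u)^\alpha)^{1/\alpha}$. By \cite[Lemma~1]{fabregas}, $g$
is concave, and it is non-increasing if $\rho<0$. It is real-analytic on
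$(0,\log2)$. It is not affine, since it is not constant and its slope at $0$ is
$\infty$ or $0$. So both properties are strict, and $\log g$ is strictly concave
as well.

Take an input distribution $P$. Let $\pi$ be the posterior probability of the
input $0$, and put $H=h(P_0)$ and $I=I(P,W)$, so that $\EE h(\pi)=H-I$.
Following Arimoto \cite{arimoto77}, let $p_b\propto P_b^\alpha$. Then
\begin{align}\label{eq:chain}
F(\rho,p,W)=\frac{\EE\,g(h(\pi))}{g(H)}\le\frac{g(H-I)}{g(H)}
\le\frac{g(\log2-I)}{g(\log2)},
\end{align}
by the concavity of $g$ and of $\log g$. When $I=C$, the last expression equals
$F(\rho,\BSC_C)$. For $\rho>0$, choose $P$ to achieve capacity. For $\rho<0$,
choose $P$ so that $p$ maximizes $F$, and use $I\le C$ and the monotonicity of
$g$. In both cases $F(\rho,W)\le F(\rho,\BSC_C)$. Equality requires $I=C$,
$H=\log2$ and a constant $h(\pi)$, which makes $W$ a BSC. For $\rho=-1$, the same
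argument applies with $P$ uniform and $g(h(u))=\max(u,1-u)$, which also defines
a strictly concave and decreasing $g$.

For the dispersion, define $s$ by $s(h(u))=u\log^2u+(1-u)\log^2(1-u)$. Then
$s'(h(u))=-\log(u(1-u))-2$, which decreases on $0<u<1/2$. So $s$ and
$v(x)\triangleq s(x)-x^2$ are strictly concave. Let $P$ achieve capacity. We
have $\log P_{X|Y}(X|Y)=\imath+\log P_X(X)$, and the two summands are
uncorrelated because $\EE[\imath|X]=C$. Therefore
\[
V(W)=\EE\,s(h(\pi))-(H-C)^2-v(H)\le v(H-C)-v(H)\le v(\log2-C)-v(\log2).
\]
The last expression is $V(\BSC_C)$. Equality again requires $H=\log2$ and a
constant $h(\pi)$.
\end{proof}

\begin{theorem}\label{thm:low}
If $W$ has capacity $C$ and is not a BSC, then $E(R,W)>E(R,\BSC_C)$ for all
$0<R<C$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Put $W_-=\BSC_C$, $W_+=W$ and $Z_\pm=Z(W_\pm)$. We use only that the two
channels have capacity $C$ and that $F(\rho,W_+)<F(\rho,W_-)$ for $0<\rho\le1$.
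The case $\rho=1$ gives $Z_+<Z_-$. Since $E_r(R,W_-)$ is positive, it is attained
at some $\rho>0$, and so $E_r(R,W_+)>E_r(R,W_-)$.

If $R\ge R_c(Z_-)$, Theorem~\ref{thm:red} gives
$E(R,W_-)=E_r(R,W_-)<E(R,W_+)$. If $R<R_c(Z_-)$, then \eqref{eq:gain} applies to
$W_-$ with $z=Z_+$, and gives $E(R,W_-)<E_B(R,Z_+)\le E(R,W_+)$.
\end{proof}

\section{Upper Bound on the Reliability}\label{sec:up}

For the BEC we compare two values of $\rho$ output by output, with a suitable
change of the input distribution. The following elementary lemma is used
several times.

\begin{lemma}\label{lem:shape}
Let $f$ be continuous on $[0,1]$ and twice continuously differentiable on
$(0,1)$. Suppose that $\{f''\ge0\}$ is empty or an interval, with $f''>0$ in its
interior. If $f(0)\ge0$, $f(1)\ge0$ and $f(u_0)=f'(u_0)=0$ for some
$u_0\in(0,1)$, then $f>0$ on $(0,1)\setminus\{u_0\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
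If $f''<0$ on $(0,u_0)$, then $f(0)<0$. If $f''<0$ on $(u_0,1)$, then $f(1)<0$.
So the interval is nonempty, with endpoints $a<u_0<b$. By strict convexity,
$f>0$ on $[a,b]\setminus\{u_0\}$. By concavity, $f>0$ on $(0,a]$ and on $[b,1)$.
\end{proof}

\begin{lemma}\label{lem:bec}
If $W$ is not a BEC, then $F(\rho,W)>F(\rho,\BEC_C)$ for all
$\rho\in[-1,1]\setminus\{0\}$, and $V(W)>V(\BEC_C)=C(\log2-C)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bec}]
Let $\Psi(\rho)=(1-F(\rho,W))/(1-2^{-\rho})$, with $\Psi(0)=C/\log2$. For a BEC
this function is constant. The first assertion therefore follows if $\Psi$ is
strictly decreasing on $(-1,1]$, the endpoint $\rho=-1$ being covered by
continuity.

With $\alpha=1/(1+\rho)$, define
\[
\psi_{\rho,p}(a_0,a_1)=\frac{\sum_bp_ba_b-\big(\sum_bp_ba_b^\alpha\big)^{1/\alpha}}{1-2^{-\rho}},
\qquad
\phi_\rho(u)=\frac{u-u^{1+\rho}}{1-2^{-\rho}}.
\]
At $\rho=0$ take the limits, which are
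$\sum_bp_ba_b\log_2\big(a_b/(p_0a_0+p_1a_1)\big)$ and $-u\log_2u$. Then
\[
\Psi(\rho)=\max_p\sum_y\psi_{\rho,p}(W_0(y),W_1(y)).
\]
Fix $-1<\sigma<\rho\le1$, and let $p$ attain this maximum. It has full support
because $\Psi(\rho)>0$. We construct an input $q$ with
$\psi_{\sigma,q}\ge\psi_{\rho,p}$.

{\em Choice of $q$.} We have $\phi_\rho(0)=\phi_\rho(1)=0$,
$\phi_\rho(\frac12)=\frac12$, and $\phi_\rho''(u)=-K_\rho u^{\rho-1}$ with
$K_\rho>0$. The slope $\phi_\rho'(\frac12)=1-\rho/(2^\rho-1)$ is strictly
increasing in $\rho$ and vanishes at $\rho=1$. Hence
$\lambda\triangleq\phi_\rho'(\frac12)/\phi_\sigma'(\frac12)$ lies in $[0,1)$. The
function
\[
\chi=\lambda\phi_\sigma+\tfrac12(1-\lambda)-\phi_\rho
\]
is positive at $0$ and $1$, and $\chi(\frac12)=\chi'(\frac12)=0$. Also,
$u^{1-\sigma}\chi''(u)=K_\rho u^{\rho-\sigma}-\lambda K_\sigma$ is strictly
increasing. By Lemma~\ref{lem:shape}, $\chi\ge0$. Let
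$q_b=\lambda p_b+\frac12(1-\lambda)$. The concavity of $\phi_\sigma$ gives
\begin{align}\label{eq:ends}
\phi_\sigma(q_b)\ge\lambda\phi_\sigma(p_b)+\tfrac12(1-\lambda)\ge\phi_\rho(p_b),
\qquad b=0,1.
\end{align}

{\em Pointwise comparison.} Let $\Delta=\psi_{\sigma,q}-\psi_{\rho,p}$ and
$f(u)=\Delta(1-u,u)$. Then $f(\frac12)=f'(\frac12)=0$, and \eqref{eq:ends} says
that $f(0)\ge0$ and $f(1)\ge0$. Since $\Delta$ is homogeneous of degree one,
$f''(u)$ has the sign of $\partial_t^2\Delta(1,t)$ at $t=u/(1-u)$. Now
$\partial_t^2\psi_{\rho,p}(1,t)$ is a positive constant times
\[
t^{\alpha-2}(p_0+p_1t^\alpha)^{1/\alpha-2},
\]
also when $\rho=0$. Let $\beta=1/(1+\sigma)$ and
$r(t)=\partial_t^2\psi_{\rho,p}(1,t)/\partial_t^2\psi_{\sigma,q}(1,t)$.
Multiplying $r'(t)/r(t)$ by $t^{1-\alpha}(p_0+p_1t^\alpha)(q_0+q_1t^\beta)$ gives
\[
(\beta-\alpha)\big(p_1q_1t^\beta-p_0q_0t^{-\alpha}\big)
+(\alpha+\beta-1)\big(p_0q_1t^{\beta-\alpha}-p_1q_0\big).
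\]
As $\beta>\alpha\ge\frac12$, this increases strictly from $-\infty$ to $\infty$.
So $r$ first decreases and then increases, both strictly. Since $f''$ has the
sign of $1-r$, Lemma~\ref{lem:shape} applies to $f$. Thus $\Delta\ge0$, strictly
when its two arguments are positive and different. A channel that is not a BEC
has an output with two such likelihoods. Summing over $y$ gives
$\Psi(\sigma)>\Psi(\rho)$.

{\em Dispersion.} Let $P$ achieve capacity, and put
\[
\kappa=\frac{\log2}{1-\log2},\qquad\mu_b=\log2+\kappa\,\frac{P_b-\frac12}{P_b},
\]
so that $\sum_bP_b\mu_b=\log2$. For $\pi_0\in[0,1]$, $\pi_1=1-\pi_0$ and
$\ell_b=\log(\pi_b/P_b)$, define
\[
f_1(\pi_0)=\sum_b\Big(\pi_b\ell_b^2-\mu_b(\pi_b\ell_b-\pi_b+P_b)\Big).
\]
When $(\pi_0,\pi_1)$ is the posterior, $\EE\pi_b=P_b$ and
$\EE[\pi_b\ell_b]=P_bC$. Hence $\EE f_1(\pi_0)=V(W)-C(\log2-C)$.

We have $f_1(P_0)=f_1'(P_0)=0$. The product $\pi_0\pi_1f_1''(\pi_0)$ equals
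$2\pi_1\log\pi_0+2\pi_0\log\pi_1$ plus an affine function, so it is strictly
concave. At the endpoint $\pi_b=1$, with $u=P_b$,
\begin{align*}
uf_1&=u\log u\,\log(2u)+\kappa(u-\tfrac12)(1+\log u)\\
&\ge u\log u\,\log(2u)+\kappa(u\log u+\tfrac12\log2)\triangleq\chi_1(u),
\end{align*}
by the convexity of $u\log u$. The function $\chi_1$ is positive at $0$ and $1$,
it satisfies $\chi_1(\frac12)=\chi_1'(\frac12)=0$, and
$u\chi_1''(u)=2\log u+2+\log2+\kappa$ is strictly increasing. By
Lemma~\ref{lem:shape}, $\chi_1\ge0$. The same lemma now applies to $f_1$, and
shows that $f_1\ge0$, strictly outside $\{0,P_0,1\}$. The posterior takes a
value outside this set unless $W$ is a BEC. Therefore $\EE f_1(\pi_0)>0$.
\end{proof}

\begin{theorem}\label{thm:up}
If $W$ has capacity $C$ and is not a BEC, then $E(R,W)<E(R,\BEC_C)$ for all
$0<R<C$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
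By Lemma~\ref{lem:bec}, the proof of Theorem~\ref{thm:low} applies with $W_-=W$
and $W_+=\BEC_C$.
\end{proof}

\begin{remark}\label{rem:z}
For symmetric channels, $F(\rho,W)\ge F(\rho,\BEC_C)$ for every $\rho>-1$
\cite{fabregas}. This is false in general. The Z-channel with $W_0=(1,0)$ and
$W_1=(\frac12,\frac12)$ has $C=\log\frac54$, so $\BEC_C$ has erasure probability
$\delta=1-\log_2\frac54\approx0.678$. As $\rho\to\infty$,
$F(\rho,\BEC_C)\to\delta$, whereas $F(\rho,p,W)\to2^{-p_1}$ for every $p_1<1$.
The sphere-packing exponent of this Z-channel therefore exceeds that of
$\BEC_C$ at low rates, although its reliability function is smaller.
\end{remark}

\section{Finite Block Lengths}\label{sec:fin}

The reliability function is an upper limit at a fixed rate, so
Theorems~\ref{thm:low} and~\ref{thm:up} do not by themselves order the error
probabilities at a given length. The next theorem does so, uniformly in the
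size of the code.

\begin{theorem}\label{thm:fin}
Let $W$ have capacity $C$. Let $(W_-,W_+)$ be either $(\BSC_C,W)$ with $W$ not a
BSC, or $(W,\BEC_C)$ with $W$ not a BEC. There is an integer $K$, depending only
on this pair, such that for every $\eta>0$, all sufficiently large $n$ and all
$M\ge2$:
\begin{enumerate}
\item[(a)] If $\log M\le nC-\eta\sqrt n$, then
$\eps(n,M,W_+)<\eps(n,KM,W_-)$.
\item[(b)] If $n\big(R_c(Z(W_-))+\eta\big)\le\log M\le nC-\eta\sqrt n$, then
$\eps(n,M,W_+)<\eps(n,M,W_-)$.
\item[(c)] If $nC+\eta\sqrt n\le\log M\le n\log2$, then
$\eps(n,M,W_+)>\eps(n,M,W_-)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
Write $Z_\pm=Z(W_\pm)$, and let $R_c$, $E_c$ and $L$ refer to $W_-$.
Lemmas~\ref{lem:bsc} and~\ref{lem:bec} give $Z_+<Z_-$ and $0<V(W_+)<V(W_-)$.
They also give $E_r(R,W_+)>E_r(R,W_-)$ for $R<C$ and
$E_{sc}(R,W_+)>E_{sc}(R,W_-)$ for $R>C$, because a positive exponent is attained
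at some $\rho\ne0$.

Suppose that (b) or (c) fails for a sequence $(n,M_n)$ with $n\to\infty$. Along
a subsequence, $\frac1n\log M_n\to R>R_c$ and
$(\log M_n-nC)/\sqrt n\to t\in[-\infty,\infty]$ with $|t|\ge\eta$. If $R<C$, the
strict inequality for $E_r$ and Theorem~\ref{thm:red} give a contradiction,
with Fact~\ref{f:rc} used for $W_+$. If $R>C$, use the inequality for $E_{sc}$
and Fact~\ref{f:sc}. If $R=C$, Fact~\ref{f:md} shows that the channel with the
smaller dispersion eventually has the smaller error probability when $t<0$,
and the larger one when $t>0$. This proves (b) and (c).

For (a), put
\[
\gamma=\tfrac13\big(R_0(Z_+)-R_0(Z_-)\big),\qquad
\tau=\frac{E_c}L\log\frac{Z_-}{Z_+},\qquad k=\lceil L/\tau\rceil,\qquad K=2k.
\]
By (b), with $\min(\eta,\gamma)$ in place of $\eta$, it suffices to treat
$\log M\le n(R_c+\gamma)$. In that range, \eqref{eq:union} gives
\[
\eps(n,M,W_+)\le B(n,M,Z_+)\le e^{-n(E_c+2\gamma)}.
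\]
If $\eps(n,KM,W_-)>\frac14e^{-n(E_c+\gamma)}$, this proves (a) once
$e^{n\gamma}\ge4$. Otherwise, Corollary~\ref{cor:transfer} gives
\[
B(n,M,Z_+)\le2(3L/\gamma)^2e^{(L\sqrt n-\tau n)/2}\,\eps(n,KM,W_-).
\]
The error probability on the right is positive. Its coefficient does not depend
on $M$ and is less than one for large $n$.
\end{proof}

The factor $K$ in (a) cannot always be taken to be one. For the Z-channel of
Remark~\ref{rem:z}, the two constant words give $\eps(n,2,W)\le2^{-n}/2$, which
is less than $\eps(n,2,\BEC_C)=\delta^n/2$ for every $n$.

\section{Conclusion}

Up to the rate $R_c(Z)$, the reliability function of a binary-input channel
depends only on its Bhattacharyya parameter, and beyond that rate it is the
random coding exponent. The low-rate function itself remains unknown, but
finding it for all BSCs, for all BECs or for all Z-channels is one and the same
problem. At a given capacity, the BSC and the BEC are the unique extremes of
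the reliability function, with no assumption of symmetry. At large block
lengths they exchange their roles within $o(1/\sqrt n)$ of capacity.

\begin{thebibliography}{99}

\bibitem{fabregas} A.~Guill\'en i F\`abregas, I.~Land, and A.~Martinez,
``Extremes of error exponents,'' {\em IEEE Trans. Inf. Theory}, vol.~59, no.~4,
2013, arXiv:1212.1098.

\bibitem{alsan} M.~Alsan, ``Extremality for Gallager's reliability function
$E_0$,'' arXiv:1312.4468, 2013.

\bibitem{kesal} M.~Kesal, ``Generalized bounds on the capacity of the
binary-input channels,'' arXiv:1710.06908, 2017.

\bibitem{sgb} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds
to error probability for coding on discrete memoryless channels, I and II,''
{\em Inf. Control}, vol.~10, pp.~65--103 and 522--552, 1967.

\bibitem{gallager} R.~G. Gallager, {\em Information Theory and Reliable
Communication}. Wiley, 1968.

\bibitem{mceliece} R.~J. McEliece and J.~K. Omura, ``An improved upper bound on
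the block coding error exponent for binary-input discrete memoryless
channels,'' {\em IEEE Trans. Inf. Theory}, vol.~23, no.~5, pp.~611--613, 1977.

\bibitem{bargmcg} A.~Barg and A.~McGregor, ``Distance distribution of binary
codes and the error probability of decoding,'' {\em IEEE Trans. Inf. Theory},
vol.~51, no.~12, 2005, arXiv:cs/0407011.

\bibitem{burnashev} M.~V. Burnashev, ``On the BSC reliability function:
Expanding the region where it is known exactly,'' {\em Probl. Inf. Transm.},
vol.~51, no.~4, pp.~307--325, 2015.

\bibitem{sasoglu} E.~\c{S}a\c{s}o\u{g}lu, ``Polar coding theorems for discrete
systems,'' Ph.D. dissertation, EPFL, 2011.

\bibitem{geng} Y.~Geng, C.~Nair, S.~Shamai, and Z.~V. Wang, ``On broadcast
channels with binary inputs and symmetric outputs,'' {\em IEEE Trans. Inf.
Theory}, vol.~59, no.~11, 2013.

\bibitem{cohen} A.~Cohen and N.~Merhav, ``Lower bounds on the error probability
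of block codes based on improvements on de Caen's inequality,'' {\em IEEE
Trans. Inf. Theory}, vol.~50, no.~2, 2004.

\bibitem{barg} A.~Barg, ``On the asymptotic accuracy of the union bound,''
arXiv:cs/0412111, 2004.

\bibitem{han} T.~S. Han, ``Nonnegative entropy measures of multivariate
symmetric correlations,'' {\em Inf. Control}, vol.~36, no.~2, 1978.

\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, {\em Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.

\bibitem{arimoto73} S.~Arimoto, ``On the converse to the coding theorem for
discrete memoryless channels,'' {\em IEEE Trans. Inf. Theory}, vol.~19, no.~3,
pp.~357--359, 1973.

\bibitem{dueck} G.~Dueck and J.~K\"orner, ``Reliability function of a discrete
memoryless channel at rates above capacity,'' {\em IEEE Trans. Inf. Theory},
vol.~25, no.~1, pp.~82--85, 1979.

\bibitem{joudeh} H.~Joudeh and V.~Y.~F. Tan, ``On the tightness of Omura's
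strong converse exponent and critical rates above capacity,''
arXiv:2610.05791, 2026.

\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate
in the finite blocklength regime,'' {\em IEEE Trans. Inf. Theory}, vol.~56,
no.~5, pp.~2307--2359, 2010.

\bibitem{altug} Y.~Altu\u{g} and A.~B. Wagner, ``Moderate deviations in channel
coding,'' {\em IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.

\bibitem{ctt} C.~T. Chubb, V.~Y.~F. Tan, and M.~Tomamichel, ``Moderate deviation
analysis for classical communication over quantum channels,'' {\em Commun.
Math. Phys.}, vol.~355, no.~3, 2017.

\bibitem{arimoto77} S.~Arimoto, ``Information measures and capacity of order
$\alpha$ for discrete memoryless channels,'' in {\em Topics in Information
Theory}, Colloq. Math. Soc. J\'anos Bolyai, vol.~16, 1977.

\end{thebibliography}

\end{document}
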